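\documentclass[preprint,12pt]{elsarticle}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\size}[1]{\lvert #1 \rvert}

\begin{document}
\begin{frontmatter}
\title{A Simple Flipping Argument for Approximate Rectangle Escape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the rectangle escape problem (REP), each of $n$ axis-parallel rectangles must be extended to one side of a bounding box. The aim is to minimize the density, which is the largest number of extended rectangles with a common point. Let $k$ be the optimal density. Aghamolaei and Ghodsi stated that REP on disjoint rectangles with $k\geq2$ has an $8$-approximation running in $O(n\log n+nk)$ time. We give a short counting proof of this guarantee. It covers overlapping rectangles and every $k$, and its deterministic algorithm takes $O(n\log n)$ time. A different algorithm is necessary, because we show that their peeling algorithm has unbounded ratio.

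When the rectangles are grid points, we also obtain a $2$-approximation in $O(n^{3/2}\log(2k))$ time, an $8$-approximation in $O(k+\log n)$ massively parallel rounds, and, for distinct points, density at most $k+1$ in polynomial time. The last two algorithms are slower than the bounds claimed in the earlier paper.
\end{abstract}

\begin{keyword}
Rectangle escape \sep Approximation algorithm \sep Potential function
\end{keyword}
\end{frontmatter}

\section{Introduction}
Suppose that each of $n$ objects makes a binary choice, and that we can find a set of objects most of which disagree with a fixed optimal solution. Reversing all the choices in that set brings us closer to the optimum, even if we cannot tell which of them were wrong. Brodal and Fagerberg~\cite{bf} used this argument to orient sparse graphs. We apply it to the choice between escaping horizontally and vertically in two problems.
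\begin{itemize}
\item The input of the \emph{rectangle escape problem} (REP) is a family of $n$ axis-parallel rectangles in a box $B$. A solution extends each rectangle left, right, up or down to the boundary of $B$. The extended rectangle, including the original, is its \emph{escape path}. The \emph{density} of a solution is the largest number of escape paths through one point, and $k$ denotes the minimum density.
\item In the \emph{square escape problem} (SEP), the rectangles are grid points, possibly repeated. An instance without repetitions is \emph{disjoint}.
\end{itemize}
REP is due to Ma et al.~\cite{ma}. It is NP-hard to approximate within a factor below $3/2$~\cite{ahmadinejad}, and SEP is NP-hard already for density $2$~\cite{roy}. See~\cite{agrawal} for recent results on exact complexity.

\subsection{Contributions}
Theorems~1 and~2 of Aghamolaei and Ghodsi~\cite{ag} assert that an algorithm based on peeling achieves ratio $8$ in $O(n\log n+nk)$ time, for disjoint rectangles and $k\geq2$. That algorithm does not achieve this ratio (\Cref{sec:examples}), and we know of no valid earlier proof that some algorithm meets both bounds.

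Our main result is such a proof (\Cref{sec:rep}). It drops both assumptions and the term $nk$. It consists of one inequality about four rays and one counting argument, and the only tool it imports is the segment tree.

\Cref{sec:sep} treats the claims of~\cite{ag} about SEP, independently of the main proof. Their Theorems~3 and~4 state ratio $2$ for disjoint inputs and $4$ in general, in $O(n^{3/2}k^2)$ time. We prove ratio $2$ for all inputs, in less time. Two further claims are recovered only in part.
\begin{itemize}
\item We obtain the ratio $1+\frac1{k-1}$ for disjoint SEP in polynomial time, but not in $O(n^{3/2}k^2)$ time.
\item For $k=O(1)$, our algorithm in the massively parallel computation (MPC) model takes $O(\log n)$ rounds rather than $O(1)$. Like Algorithm~3 of~\cite{ag}, it handles only points.
\end{itemize}
\Cref{table:results} lists the bounds.

\begin{table}[h]
\centering
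\begin{tabular}{|l|c|l|l|}
\hline
Problem & Density & Complexity & Reference\\
\hline
REP & $4k$ & LP with $O(n^2)$ constraints & \cite{ma}\\
REP & $8k$ & $O(n\log n)$ time & Theorems~\ref{thm:ratio} and~\ref{thm:time}\\
SEP & $2k$ & $O(n^{3/2}\log(2k))$ time & \Cref{thm:sep}\\
SEP & $8k$ & $O(k+\log n)$ MPC rounds & \Cref{thm:mpc}\\
Disjoint SEP & $k+1$ & polynomial time & \Cref{thm:plusone}\\
\hline
\end{tabular}
\caption{Upper bounds on the density of the computed solution, for every $k\geq1$.}
\label{table:results}
\end{table}

\section{Preliminaries}

\subsection{Earlier Approaches}
Ma et al.~\cite{ma} obtain ratio $4$ by solving a linear program (LP) and giving each rectangle its heaviest direction. The analysis is short, but the program can have quadratically many constraints. Roy et al.~\cite{roy} maximize the number of rectangles that escape under a given density. They treat the two axes separately and use the bound $2k$ that reappears in \Cref{lem:rays}.

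Brodal and Fagerberg~\cite{bf} reverse all edges leaving a vertex of large outdegree, and count the edges that disagree with a good orientation. Papadimitriou's random walk for $2$-SAT~\cite{papa} measures progress in the same way. Our flipping step and its potential come from these works. We have not seen the moving center or \Cref{lem:seven} elsewhere.

\subsection{Standard Tools}\label{sec:tools}
A segment tree~\cite{deberg} stores intervals with endpoints in $\{1,\ldots,2n\}$. Each interval is kept in linked lists at $O(\log n)$ nodes, and each node records the length of its list plus the larger record of its children. In $O(\log n)$ time one can insert or delete an interval, or find an integer in a query range that lies in the most intervals, together with their number. The $j$ intervals containing a given integer can be listed in $O(\log n+j)$ time.

Two more facts are used only in \Cref{sec:sep}. A maximum flow in a network of $O(n)$ unit-capacity arcs can be found in $O(n^{3/2})$ time~\cite{et}. In the MPC model, with memory $O(n^\delta)$ per machine for a fixed $\delta\in(0,1)$ and $O(n)$ in total, sorting and prefix sums take $O(1)$ rounds~\cite{goodrich,gsz}.

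\subsection{Coordinates and Rays}
Prolonging the escape paths to infinity changes no density. Pairwise intersecting paths have a common point, so densities depend only on the order of the sides of the rectangles. We take the rectangles to be closed and sort their sides, breaking ties by putting left before right and bottom before top.

For REP we may thus assume that the vertical sides have $x$-coordinates $1,\ldots,2n$ and the horizontal sides have $y$-coordinates $1,\ldots,2n$. The density of every solution is then attained on $G=\{1,\ldots,2n\}^2$. Fix an optimal solution $\OPT$, to be used only in the analysis.

\begin{definition}[Weight of a ray]
The weight $w(r)$ of an axis-parallel ray $r$ is the number of input rectangles that meet $r$ and escape parallel to $r$, in either direction, in $\OPT$.
\end{definition}

A point is \emph{behind} $r$ if it lies on the opposite closed ray with the same origin.

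\begin{lemma}\label{lem:rays}
Every ray has weight at most $2k$. If some point is behind both a horizontal ray $h$ and a vertical ray $v$, then $w(h)+w(v)\leq3k$.
\end{lemma}
\begin{proof}
Consider the rectangles counted by $w(r)$. The paths of those escaping in the direction of $r$ share a distant point of $r$, so there are at most $k$ of them. The paths of the others contain every point behind $r$, so there are at most $k$ of these too. For $h$ and $v$, the paths of the second kind all share one point, so there are at most $k$ of them for the two rays together.
\end{proof}

\section{A Near-Linear Time $8$-Approximation for REP}\label{sec:rep}

\subsection{Overview and Algorithm}
We label each rectangle with an axis and let it escape along that axis, away from a center. The paths through a point then come from rectangles on two rays. At most $4k$ of these rectangles have the label given by $\OPT$, so flipping them makes progress if there are more than $8k$. Near $8k$, this progress is too slow. We therefore also move the center toward the crowded point, which lowers $4k$ to a smaller multiple of $k$ on average.

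\begin{definition}[Configuration]
A configuration consists of a label $H$ or $V$ for each rectangle and a center $c=(c_x,c_y)\in(\mathbb Z+\frac12)^2$. For $p=(x,y)\in G$, let $h_p$ be the ray from $(c_x,y)$ through $p$, and let $v_p$ be the ray from $(x,c_y)$ through $p$. The set $F(p)$ consists of the $H$-rectangles that meet $h_p$ and the $V$-rectangles that meet $v_p$. The load of the configuration is $\max_{p\in G}\size{F(p)}$.
\end{definition}

\begin{lemma}\label{lem:route}
A configuration of load $t$ yields, in linear time, a solution of density at most $t$. In particular, $t\geq k$.
\end{lemma}
\begin{proof}
Send an $H$-rectangle left if it lies entirely to the left of the line $x=c_x$, and right otherwise. Its path meets a side of this line only if the rectangle does. So if the path contains $p$, the rectangle meets $h_p$. Treat the $V$-rectangles in the same way, using the line $y=c_y$.
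\end{proof}

\Cref{alg:flip} calls one procedure twice. The first call only estimates $k$, in order to set the step length of the second.

\begin{algorithm}[h]
\caption{Rectangle Escape by Flipping}
\label{alg:flip}
\begin{algorithmic}[1]
\Require $n$ rectangles
\Ensure an escape path for each rectangle
\State $t_0\gets$ the load of \Call{Flip}{$0$}
\State \Return the solution that \Cref{lem:route} gives for \Call{Flip}{$\lceil t_0/18\rceil$}
\Statex
\Procedure{Flip}{$s$}
\State Label every rectangle $H$ and set $c\gets(\frac12,\frac12)$.
\While{fewer than $4000n$ label flips have been made}
\State Find $p=(x,y)\in G$ maximizing $\size{F(p)}$.
\State Flip the label of every rectangle in $F(p)$.
\State $\sigma_x\gets\sgn(x-c_x)$, \ $\sigma_y\gets\sgn(y-c_y)$
\State $c\gets c+s\,(\sigma_x,\sigma_y)$
\EndWhile
\State \Return a configuration of least load among those that began an iteration
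\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Ratio and Running Time}
Let $w_\rightarrow(a)$ and $w_\leftarrow(a)$ be the largest weights of a rightward and of a leftward ray starting on the line $x=a$. Define $w_\uparrow(b)$ and $w_\downarrow(b)$ likewise for the line $y=b$, and put
\[
f=w_\rightarrow-w_\leftarrow,\qquad g=w_\uparrow-w_\downarrow .
\]

\begin{lemma}\label{lem:seven}
In every iteration, with $c$ the center before the move,
\[
2\bigl(w(h_p)+w(v_p)\bigr)\leq 7k+\sigma_xf(c_x)+\sigma_yg(c_y).
\]
\end{lemma}
\begin{proof}
By symmetry, assume $x>c_x$ and $y>c_y$. Take a leftward ray $h'$ of weight $w_\leftarrow(c_x)$, with origin $(c_x,y')$, and a downward ray $v'$ of weight $w_\downarrow(c_y)$, with origin $(x',c_y)$.
\begin{itemize}
\item If $y'\leq c_y$, then $(x,y')$ is behind $h'$ and $v_p$.
\item If $x'\leq c_x$, then $(x',y)$ is behind $h_p$ and $v'$.
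\item Otherwise, $(x',y')$ is behind $h'$ and $v'$.
\end{itemize}
In each case, \Cref{lem:rays} gives
\[
w(h_p)+w(v_p)+w_\leftarrow(c_x)+w_\downarrow(c_y)\leq3k+2k+2k .
\]
Add the inequality $w(h_p)+w(v_p)\leq w_\rightarrow(c_x)+w_\uparrow(c_y)$.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that \textsc{Flip}$(s)$ makes $T$ label flips in $m$ iterations. Then $T\leq n+8km$. If $s$ is an integer with $1\leq s\leq n$, then also
\[
T\leq n+(7k+s)m+12kn/s .
\]
\end{lemma}
\begin{proof}
Call a label \emph{correct} if it names the axis that the rectangle uses in $\OPT$. Just before $F(p)$ is flipped, at most $w(h_p)+w(v_p)$ of its labels are correct. Hence the number of correct labels changes by at least $\size{F(p)}-2(w(h_p)+w(v_p))$. This number stays between $0$ and $n$, so summing over the iterations gives
\begin{equation}\label{eq:potential}
T\leq n+\sum 2\bigl(w(h_p)+w(v_p)\bigr).
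\end{equation}
Each term is at most $8k$, which proves the first bound.

For the second bound, apply \Cref{lem:seven} to each term of~\eqref{eq:potential}. By symmetry, it suffices to show that
\[
\sum\sigma_xf(c_x)\leq sm/2+6kn/s .
\]
The coordinate $c_x$ walks on $\frac12,\frac12+s,\frac12+2s,\ldots$ and moves right only from positions below $2n$. It therefore crosses at most $\lceil2n/s\rceil\leq3n/s$ different gaps $(a,a+s)$. The crossings of one gap alternate in direction, so all but at most one of them can be grouped into opposite pairs. A pair contributes
\[
f(a)-f(a+s)=\bigl(w_\rightarrow(a)-w_\rightarrow(a+s)\bigr)+\bigl(w_\leftarrow(a+s)-w_\leftarrow(a)\bigr).
\]
Shortening a ray by the gap loses only rectangles that end in the gap. So the first difference is at most the number of right sides in the gap, and the second is at most the number of left sides. Their sum is at most $s$. There are at most $m/2$ pairs, and each of the at most $3n/s$ unpaired crossings contributes at most $2k$.
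\end{proof}

\begin{theorem}\label{thm:ratio}
\Cref{alg:flip} is an $8$-approximation on every instance of REP.
\end{theorem}
\begin{proof}
If a call returns load $t$, each of its iterations flips at least $t$ labels. Thus $m\leq T/t$, while $T\geq4000n$.

In the first call, $t_0>9k$ would give $T\leq n+\frac89T$ by \Cref{lem:count}, that is, $T\leq9n$. Hence $k\leq t_0\leq9k$, and $s=\lceil t_0/18\rceil$ satisfies
\[
k/18\leq s\leq(k+1)/2\leq k\leq n .
\]
If the second call returned load at least $8k+1$, then \Cref{lem:count} would give
\[
T\leq217n+\frac{7k+s}{8k+1}\,T\leq217n+\frac{15}{16}\,T ,
\]
so $T\leq3472n$, a contradiction. \Cref{lem:route} completes the proof.
\end{proof}

\begin{theorem}\label{thm:time}
\Cref{alg:flip} can be implemented in $O(n\log n)$ time.
\end{theorem}
\begin{proof}
For each side of the line $x=c_x$, keep the $y$-projections of the $H$-rectangles meeting that side in a segment tree. Keep two more trees for the $V$-rectangles and the line $y=c_y$. Within a quadrant around $c$, the value $\size{F(x,y)}$ is the number of intervals containing $y$ in one tree plus the number containing $x$ in another. Eight range queries therefore find $p$, and two listing queries find $F(p)$.

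Each flip causes $O(1)$ updates. So does each of the at most $2s$ rectangle sides that the two center lines pass when they move. Since $\size{F(p)}\geq k\geq\max(1,s)$, an iteration takes $O(\size{F(p)}\log n)$ time. A call makes at most $4001n$ flips, so it takes $O(n\log n)$ time. The best configuration is recovered by recording its iteration number and replaying the call.
\end{proof}

\section{Approximation Algorithms for SEP}\label{sec:sep}
We now use the original grid, and a \emph{line} is an occupied row or column. Assigning each input point to the line along which it escapes in $\OPT$ gives each line at most $2k$ points. The next lemma is a converse.

\begin{lemma}\label{lem:median}
Suppose that each point is assigned to its row or its column, and no line receives more than $2d$ points, where $d\geq k$ is an integer. Sort the points received by each line. Send the first half, rounded up, toward the beginning of the line and the rest toward its end. The resulting density is at most $2d$.
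\end{lemma}
\begin{proof}
Consider the paths along one line that contain a location $q$. If they have the same direction, there are at most $d$ of them. If both directions occur, the sorted order forces all of them to start at $q$. There are then at most $k$, since every copy of $q$ covers $q$ in $\OPT$. Finally, $q$ lies on at most two lines.
\end{proof}

The following algorithm is close to the matching algorithm of~\cite{ag}. It uses the standard flow formulation of graph orientation to choose a line, and leaves the direction to \Cref{lem:median}.

\begin{theorem}\label{thm:sep}
SEP, with repeated points allowed, has a $2$-approximation running in $O(n^{3/2}\log(2k))$ time.
\end{theorem}
\begin{proof}
To test whether some assignment gives every line at most $D$ points, join a source to each point and each point to its two lines. Join a line containing $j$ points to a sink by $\min(D,j)$ parallel arcs. This network has $O(n)$ arcs, all of capacity one, and the assignment exists exactly when there is a flow of value $n$. Doubling and bisection find the least feasible $D\leq2k$ in $O(\log(2k))$ tests. Apply \Cref{lem:median} with $d=k$. Its routing does not require the value of $k$.
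\end{proof}

For a parallel algorithm, we replace the flow by the low-degree peeling of Barenboim and Elkin~\cite{be}.

\begin{theorem}\label{thm:mpc}
SEP has an $8$-approximation that takes $O(k+\log n)$ rounds in the MPC model of \Cref{sec:tools}.
\end{theorem}
\begin{proof}
Start with $\kappa=1$. In each phase, call a line \emph{light} if it contains at most $8\kappa$ unassigned points. Assign every unassigned point that lies on a light line to such a line. If more than half of the unassigned points survive the phase, increase $\kappa$ by one. A phase takes $O(1)$ rounds by sorting and prefix sums.

With $u$ unassigned points, at most $2u/(8\kappa)$ lines are not light. Every survivor escapes along one of these lines in $\OPT$, so at most $uk/(2\kappa)$ points survive. Thus $\kappa$ never exceeds $k$, and there are $O(k+\log n)$ phases. A line receives points in at most one phase, hence at most $8k$ in all. Apply \Cref{lem:median} with $d=4k$, which takes $O(1)$ further rounds.
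\end{proof}

\begin{theorem}\label{thm:plusone}
For disjoint SEP, a solution of density at most $k+1$ can be found in polynomial time. For $k\geq2$, its ratio is at most $1+\frac1{k-1}$.
\end{theorem}
\begin{proof}
Densities are attained at crossings of two lines. Solve the LP of~\cite{ma}: each point distributes unit mass over its four paths, and the largest mass through a crossing is minimized. The optimum is at most $k$. Among the optimal solutions, take one minimizing the total mass-weighted length of the paths inside $B$. Then no two distinct points of a line both send mass toward each other. Otherwise, reversing the same small amount at both would shorten the paths without raising the mass through any location.

Build a network with a node $(q,\alpha)$ for each crossing $q$ and direction $\alpha$. It has one outgoing arc, to $(q',\alpha)$ for the next crossing $q'$ in direction $\alpha$, or to a sink if there is none. Each input point has unit supply and arcs to the four nodes at its location. The LP solution is a flow in this network. Give each node the ceiling of its flow as capacity, and take an integral flow. This selects one path for every point.

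Let $a$ and $b$ be the horizontal and vertical masses through $q$ in the LP solution. At most $\lceil a\rceil$ selected horizontal paths contain $q$. This is clear if at most one horizontal direction carries mass through $q$. If both do, all that mass starts at $q$. The neighboring nodes that lead horizontally into $q$ then have capacity zero, so only the path of $q$ itself can be selected. The same argument applies vertically, and $\lceil a\rceil+\lceil b\rceil<a+b+2\leq k+2$.
\end{proof}

\section{Analysis of the Earlier Algorithms}\label{sec:examples}
This section explains why we did not keep the algorithms of~\cite{ag}. None of the proofs above depends on it.

In each iteration, their peeling (Algorithms~2 and~3) removes all rectangles that can reach the boundary without meeting another remaining rectangle, and routes each in such a direction. Their analysis bounds the number of iterations by $4k$.

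\begin{proposition}
For every $\ell\geq2$ there is a disjoint SEP instance with $k=2$ on which peeling takes $\ell$ iterations and produces density at least $\ell$, however ties are broken.
\end{proposition}
\begin{proof}
Place $2\ell$ points of depth $0$ on a row. The \emph{child line} of a point is the line through it perpendicular to the one on which it was placed. For each point of depth $j<\ell$, place $2\ell$ points of depth $j+1$ on its child line, $\ell$ on either side. Choose coordinates so that all these lines are distinct. Give the $2\ell$ points placed on a line the ranks $1,\ldots,\ell$, counting inward from each end.

Routing every point along its child line gives density at most $2$. A point of depth $0$ and rank $\ell$ is blocked in all four directions, so $k=2$.

We show by induction that after $i<\ell$ iterations, all points of rank greater than $i$ and depth at most $\ell-i$ remain. Given this for $i$, consider a point of depth at most $\ell-i-1$ in iteration $i+1$. Points of rank $\ell$ block it inward and in both directions of its child line. So it can leave only outward, and its outer neighbor prevents this if its rank exceeds $i+1$. This proves the inductive step.

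A point of rank $i$ is removed by iteration $i$ at the latest. Hence there are exactly $\ell$ iterations, and all points of depth $0$ leave outward. The $\ell$ of them that go left cover a common boundary point.
\end{proof}

The pseudocode of Algorithm~2 in~\cite{ag} deletes a peeled point only from the structure for the current direction. The outcome is the same: the loop ends after $\ell$ iterations, and until then the points of depth $0$ can leave only outward.

Algorithm~4 of~\cite{ag} returns an arbitrary matching that minimizes the density on the boundary of $B$.

\begin{proposition}
There is a disjoint SEP instance with $2\leq k\leq3$ in which a solution of minimum boundary density has density $8$.
\end{proposition}
\begin{proof}
Take the block $\{1,\ldots,5\}^2$ and the cross formed by $(10\pm i,10)$ and $(10,10\pm i)$ for $i=1,2$. Send each block point toward a nearest side of the block, the horizontal arms of the cross up, and its vertical arms right. This has density $3$.

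The $25$ block points can reach only $20$ boundary points, so every solution has boundary density at least $2$. To attain $2$, send the diagonal of the block up, and split the other four points of each row equally between left and right. Then send all eight points of the cross through $(10,10)$.
\end{proof}

\section{Conclusions}
Flipping labels while moving a center gives a deterministic $8$-approximation for REP in $O(n\log n)$ time. We have not optimized the constants in the running time.

We leave open whether \Cref{thm:plusone} can be achieved in $O(n^{3/2}k^2)$ time, and whether $O(1)$ MPC rounds suffice for a constant ratio when $k=O(1)$. Viewing lines as vertices and points as edges, the latter would orient bipartite graphs of bounded arboricity with bounded outdegree in $O(1)$ rounds. We know of no such algorithm; see~\cite{mps} for recent bounds on orientation in this model.

\begin{thebibliography}{99}

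\bibitem{bf}
G.~S. Brodal, R.~Fagerberg, Dynamic representations of sparse graphs, in: Proc. WADS, LNCS 1663, 1999, pp. 342--351.

\bibitem{ma}
Q.~Ma, H.~Kong, M.~D.~F. Wong, E.~F.~Y. Young, A provably good approximation algorithm for rectangle escape problem with application to PCB routing, in: Proc. ASP-DAC, 2011, pp. 843--848.

\bibitem{ahmadinejad}
A.~Ahmadinejad, S.~Assadi, E.~Emamjomeh-Zadeh, S.~Yazdanbod, H.~Zarrabi-Zadeh, On the rectangle escape problem, Theoret. Comput. Sci. 689 (2017) 126--136.

\bibitem{roy}
A.~Basu Roy, S.~Govindarajan, A.~Maheshwari, N.~Misra, S.~C. Nandy, S.~Shetty, The runaway rectangle escape problem, arXiv:1603.04210 (2016).

\bibitem{agrawal}
A.~Agrawal, P.~Ashok, M.~Bentert, S.~Jana, A.~Sahu, S.~Saurabh, K.~Singanporia, Computational boundaries for escaping rectangles, in: Proc. ESA, LIPIcs 388, 2026, article 49.

\bibitem{ag}
S.~Aghamolaei, M.~Ghodsi, A massively parallel dynamic programming for approximate rectangle escape problem, arXiv:2309.00242 (2023).

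\bibitem{papa}
C.~H. Papadimitriou, On selecting a satisfying truth assignment, in: Proc. FOCS, 1991, pp. 163--169.

\bibitem{deberg}
M.~de Berg, O.~Cheong, M.~van Kreveld, M.~Overmars, Computational Geometry: Algorithms and Applications, 3rd ed., Springer, 2008, Chapter 10.

\bibitem{et}
S.~Even, R.~E. Tarjan, Network flow and testing graph connectivity, SIAM J. Comput. 4 (1975) 507--518.

\bibitem{goodrich}
M.~T. Goodrich, Communication-efficient parallel sorting, SIAM J. Comput. 29 (1999) 416--432.

\bibitem{gsz}
M.~T. Goodrich, N.~Sitchinava, Q.~Zhang, Sorting, searching, and simulation in the MapReduce framework, in: Proc. ISAAC, 2011, pp. 374--383.

\bibitem{be}
L.~Barenboim, M.~Elkin, Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition, Distrib. Comput. 22 (2010) 363--379.

\bibitem{mps}
S.~Mitrovi\'c, T.~Pan, W.-H. Sheu, Fixed-threshold peeling in sublinear MPC: round-approximation tradeoffs and applications, arXiv:2608.10135 (2026).

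\end{thebibliography}
\end{document}
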